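# Optimal passive approximation on a frequency band

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H(s)$ be a rational multiport transfer function, stable or not, whose Hermitian part is positive definite on a frequency band. We determine how closely passive systems of unrestricted order can match $H(s)$ on that band. In the mismatch (pseudo-hyperbolic) metric the optimal error is exactly $e^{-t_*}$, where $t_*$ is the escape time of a Riccati differential equation built from the Hamiltonian matrix of $H(s)$. For fixed non-passive $H(s)$, explicit approximants of order $O(\log^2(1/\eta))$ come within a factor $e^{\eta}$ of the optimum. For a stable model with a generic out-of-band violation of small depth $\nu$, the optimal in-band error is $\exp(-(c+o(1))/\sqrt{\nu})$, while the best error with a fixed number $2q$ of extra states is of order $\nu^{1+q/2}$. Finally, for any stable model and a low-pass band, the spectral norm distance to passivity is obtained within a factor three from a block Hankel matrix and the in-band dissipation. This last formula is exact when the dissipation is large enough.

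*Keywords:* Passivity, Hamiltonian matrix, Riccati equation, rational approximation

## 1. INTRODUCTION

A rational macromodel must be passive at every frequency, although it is fitted and used on a finite band. The usual remedies for a non-passive model $H(s)$ perturb its realization and keep its order [2, 3, 4, 5]. Knockaert [1] proposed a global approach in which poles are added: the positive part of $H(i\omega)+H(i\omega)^*$ is approximated by a rational function of that matrix, and the stable part is extracted. This controls the Hermitian part on the whole axis. It leaves open how small the error in the full transfer function can be made on the band when poles may be added freely.

Band-limited passive approximation of one-ports has been treated numerically by convex optimization, with sum rules giving lower bounds for special targets [6]. Scalar problems with a modulus constraint outside the band are studied in [7, 8]. Our main error measure comes from the broadband matching theory of Fano [9] and Youla [10], which concerns passive loads. Helton [11] reduced approximation in that measure to a spectral problem for operators on an infinite-dimensional space. Determinant tests involving a function of a Hamiltonian matrix are known in $H^\infty$ control for delays and other inner functions [12, 13, 14, 15]. We borrow that idea, and use it with the outer "quenching" function of the Carleman formulas (see [8]).

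Our main result, Theorem 3.1, gives the optimal in-band mismatch in finite form, for any number of ports and any finite union of intervals. The model must be strictly dissipative on the band, but it may be unstable and may violate passivity arbitrarily elsewhere. The proof constructs the approximants, and Section 4 bounds their order. Section 5 shows that a small generic out-of-band violation of depth $\nu$ can be removed at an exponentially small in-band cost. By contrast, every order-preserving method has an error of order at least $\nu$, and the algorithms of [1] one of order at least $\nu^{3/2}$. Section 6 treats the spectral norm for stable models on a low-pass band, where in-band violations are also allowed.

## 2. PASSIVITY AND MISMATCH

Notation: $X^T$ and $X^*$ are the transpose and conjugate transpose of $X$, $\|X\|$ is its spectral norm and $\|X\|_1$ its trace norm. The closed right halfplane, including $\infty$, is $\mathbb C_+$. Order means McMillan degree. We write $\mathcal P$ for the set of real, proper, Hurwitz stable rational $p\times p$ functions $G$ with $G(i\omega)+G(i\omega)^*\ge0$ for all $\omega$. A *band* is a finite union $\Omega=-\Omega$ of compact intervals of positive length.

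The given model is
$$H(s)=C(sI-A)^{-1}B+D,$$
with a real minimal realization of order $n\geq1$. Put $R(\omega)=H(i\omega)+H(i\omega)^*$ and $S=D+D^T$. The extreme in-band dissipations and the in-band distance to passivity are
$$\delta_-=\min_{\Omega}\lambda_{\min}(R),\qquad \delta_+=\max_\Omega\lambda_{\max}(R),\qquad d(H)=\inf_{G\in\mathcal P}\max_{\omega\in\Omega}\|G(i\omega)-H(i\omega)\|.$$
In Sections 2–5 we assume

**(A)** $A$ has no eigenvalue in $i\Omega$, $\delta_->0$, and $S$ is invertible.

The condition on $S$ is removed in Remark 3.2. For $G\in\mathcal P$ and $\omega\in\Omega$, define the *mismatch*
$$\rho_G(\omega)=\|X(I+X)^{-1}\|,\qquad X=R^{-1/2}\,(G(i\omega)-H(i\omega))\,R^{-1/2},$$
and let $\rho_*(H)=\inf_{G\in\mathcal P}\max_\Omega\rho_G$. Since
$$(I+X)^*(I+X)-X^*X=R^{-1/2}(G+G^*)R^{-1/2}\ge0, \tag{1}$$
the matrix $I+X$ is invertible and $\rho_G\le1$. For a one-port, $\rho_G=|G-H|/|G+\overline H|$ is the modulus of the power-wave reflection coefficient.

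**Proposition 2.1.** *For $0<\epsilon<1$,*
$$\rho_G(\omega)<\epsilon\iff\Big\|X-\frac{\epsilon^2}{1-\epsilon^2}I\Big\|<\frac{\epsilon}{1-\epsilon^2}. \tag{2}$$
*Moreover,*
$$\delta_-\frac{\rho_*}{1+\rho_*}\le d(H)\le\delta_+\frac{\rho_*}{1-\rho_*}. \tag{3}$$

*Proof.* For (2), complete the square in $X^*X<\epsilon^2(I+X)^*(I+X)$. With $W=X(I+X)^{-1}$ we have $X=W+WX$. Hence $\rho_G/(1+\rho_G)\le\|X\|\le\rho_G/(1-\rho_G)$, which gives (3). ∎

Both constraints on $G$ can be expressed by one Hermitian form. For a complex number $\varphi\ne0$ put
$$J=\begin{bmatrix}0&I\\ I&0\end{bmatrix},\qquad M(\omega)=\begin{bmatrix}I\\-H^*\end{bmatrix}R^{-1}\begin{bmatrix}I&-H\end{bmatrix},\qquad \Pi(\omega,\varphi)=J-(|\varphi|^{-2}-1)M(\omega),$$
with $\Pi=J$ whenever $|\varphi|=1$. If $R(\omega)>0$ and $|\varphi|\le1$, then $\Pi\le J$, and (1) gives
$$\begin{bmatrix}G\\ I\end{bmatrix}^*\Pi(\omega,\varphi)\begin{bmatrix}G\\ I\end{bmatrix}>0\iff\rho_G(\omega)<|\varphi|. \tag{4}$$

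## 3. THE OPTIMAL MISMATCH

We use the Hamiltonian matrix of the standard passivity test, denoted $\mathsf N_0$ in [1]:
$$\mathsf N=\begin{bmatrix}A&0\\0&-A^T\end{bmatrix}-\begin{bmatrix}B\\-C^T\end{bmatrix}S^{-1}\begin{bmatrix}C&B^T\end{bmatrix}.$$
With $Z(s)=H(s)+H(-s)^T$ we have
$$\det S\,\det(sI-\mathsf N)=\det(sI-A)\det(sI+A^T)\det Z(s). \tag{5}$$
Thus $\mathsf N$ has no eigenvalue in $i\Omega$. Let $k(\omega)$ be a continuous, even, positive weight on $\Omega$, and define
$$\mathsf K=\frac1\pi\int_\Omega k(\omega)(i\omega I-\mathsf N)^{-1}d\omega,\qquad \Phi(t)=e^{t\mathsf K},\qquad t_*=\inf\{t>0:\det\Phi_{11}(t)=0\}. \tag{6}$$
Here $\Phi_{11}$ is the leading $n\times n$ block, and $\inf\emptyset=\infty$.

Note that $\mathsf K=-h(\mathsf N)$ and $\Phi(t)=\phi_t(\mathsf N)$, where
$$h(s)=\frac1\pi\int_\Omega\frac{k(\omega)\,d\omega}{s-i\omega},\qquad\phi_t(s)=e^{-th(s)}.$$
In the right halfplane, $\operatorname{Re}h$ is the Poisson integral of $k$. Hence $|\phi_t|\le1$ there, with boundary modulus $e^{-tk}$ almost everywhere on $\Omega$ and $1$ off $\Omega$. Also $\phi_t(-\bar s)=1/\overline{\phi_t(s)}$, and $\phi_t^{\pm1}$ are bounded and analytic off $i\Omega$. The function
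$$(sI-\mathsf N)^{-1}\big(\phi_t(s)I-\Phi(t)\big) \tag{7}$$
has removable singularities at the eigenvalues of $\mathsf N$. It is therefore bounded and analytic off $i\Omega$, and it is $O(1/s)$ at infinity.

Next, put $\mathsf E=\operatorname{diag}(I_n,0_n)$ and
$$\mathsf B=\begin{bmatrix}BS^{-1}&BS^{-1}D^T\\-C^TS^{-1}&C^TS^{-1}D\end{bmatrix},\quad \mathsf C=\begin{bmatrix}-S^{-1}C&-S^{-1}B^T\\ D^TS^{-1}C&-DS^{-1}B^T\end{bmatrix},\quad \mathsf D=\begin{bmatrix}I\\-D^T\end{bmatrix}S^{-1}\begin{bmatrix}I&-D\end{bmatrix},$$
$$V(s)=J\mathsf C(sI-\mathsf N)^{-1},\qquad P(s)=\begin{bmatrix}H(-s)^T\\-I\end{bmatrix}Z(s)^{-1}\begin{bmatrix}I&-H(s)\end{bmatrix}.$$
Clearly $P^2=P$ and $JP(i\omega)=-M(\omega)$, so that
$$\Pi(\omega,\varphi)=J\big(I+(|\varphi|^{-2}-1)P(i\omega)\big). \tag{8}$$

**Proposition 3.1.** *We have $PV=V\mathsf E$. If $\Phi_{11}(t)$ is invertible, put $Y_t=(I-\mathsf E+\mathsf E\Phi(t))^{-1}$ and*
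$$U_t(s,\varphi)=I+(1-\varphi)J\mathsf D+V(s)\big(\Phi(t)-\varphi I\big)Y_t\mathsf B. \tag{9}$$
*Then, for every $\varphi\ne0$ and every $i\omega$ outside the spectra of $A$ and $\mathsf N$,*
$$U_t(i\omega,\varphi)^*\,\Pi(\omega,\varphi)\,U_t(i\omega,\varphi)=J. \tag{10}$$

*Proof.* See the Appendix. ∎

**Theorem 3.1.** *Assume (A) and let $t>0$. There exists $G\in\mathcal P$ with $\rho_G(\omega)<e^{-tk(\omega)}$ for all $\omega\in\Omega$ if and only if $t<t_*$. In particular, for $k=1$,*
$$\rho_*(H)=e^{-t_*}.$$

*Proof.* We first prove necessity. Suppose that $t_*<\infty$ and that $G\in\mathcal P$ satisfies $\rho_G<e^{-t_*k}$ on $\Omega$. Write $\phi=\phi_{t_*}$ and $\Phi=\Phi(t_*)$. Choose $x_0\ne0$ with $\Phi_{11}x_0=0$, and put $\zeta=[x_0;0]$, where the semicolon denotes stacking. Then $\mathsf E\zeta=\zeta$ and $\mathsf E\Phi\zeta=0$. Consider
$$w(s)=V(s)(\phi(s)I-\Phi)\zeta.$$
By (7), its boundary values $w_+$ and $w_-$ from the right and left lie in the Hardy spaces $H^2_+$ and $H^2_-$ of the two halfplanes. These spaces are orthogonal in $L^2$.

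Proposition 3.1 gives $Pw=\phi V\zeta$. On the axis let $\phi$ denote the boundary value from the right, and let $\Pi=\Pi(\omega,\phi(i\omega))$. By (8),
$$\Pi w_+=JV(\bar\phi^{-1}I-\Phi)\zeta=Jw_-\perp H^2_+ .$$
Write $w_+=[y;u]$, $a=(G+I)^{-1}(y+u)$ and $b=u-a$. Then $w_+=w_1+w_2$, where $w_1=[Ga;a]$ and $w_2=[-b;b]$ belong to $H^2_+$. Since $\Pi\le J$,
$$0=\operatorname{Re}\langle\Pi w_+,w_1-w_2\rangle=\langle\Pi w_1,w_1\rangle-\langle\Pi w_2,w_2\rangle\ge\langle\Pi w_1,w_1\rangle+2\|b\|_{L^2}^2.$$
The integrand $w_1^*\Pi w_1$ is nonnegative off $\Omega$ by passivity, and is a positive definite form in $a$ on $\Omega$ by (4). So $b=0$ and $a$ vanishes on $\Omega$. An $H^2$ function vanishing on a set of positive measure is zero, so $w_+=0$.

It follows that $V\zeta\equiv0$, that is, $\mathsf C\mathsf N^j\zeta=0$ for all $j\ge0$. Induction gives $\mathsf N^j\zeta=[A^jx_0;0]$ and $CA^jx_0=0$. This contradicts observability.

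For sufficiency, let $0<t'<t<t_*$. We construct $G$ with $\rho_G<e^{-t'k}$. Let $\Omega_\beta$ be the closed $\beta$-neighbourhood of $\Omega$. Fix $\beta_0>0$ such that (A) holds on $\Omega_{2\beta_0}$, and extend $k$ to a continuous, even, positive function there.

We now form $h,\mathsf K,\Phi,Y_\tau,U_\tau$ with $\Omega_\beta$ in place of $\Omega$, where $0<\beta\le\beta_0$. This changes $\mathsf K$ by $O(\beta)$. For small $\beta$, therefore, $\Phi_{11}(\tau)$ remains invertible for $0\le\tau\le t$. Let $m\ge1$ bound $\|Y_\tau\|$ on this interval. For a small shift $\alpha>0$ put
$$w_\tau(s)=\begin{bmatrix}y_\tau(s)\\u_\tau(s)\end{bmatrix}=U_\tau\big(s+\alpha,\phi_\tau(s+\alpha)\big)\begin{bmatrix}I\\ I\end{bmatrix}. \tag{11}$$
By (7), this function is analytic and $O(m)$ on $\mathbb C_+$. Let $\Pi_\tau=\Pi(\omega,\phi_\tau(i\omega+\alpha))$ on $\Omega_{2\beta_0}$, and $\Pi_\tau=J$ elsewhere. We claim that
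$$w_\tau(i\omega)^*\,\Pi_\tau\, w_\tau(i\omega)=2I+O(\alpha m^2), \tag{12}$$
uniformly in $\omega$, $\beta$ and bounded $\tau$.

On $\Omega_{2\beta_0}$ this follows from (10) with $\varphi=\phi_\tau(i\omega+\alpha)$, because $V$ is Lipschitz near $i\Omega_{2\beta_0}$ and $\varphi^{\pm1}$ are bounded. Off $\Omega_{2\beta_0}$, Cauchy's estimate shows that the shift changes $U_\tau(s,\phi_\tau(s))$ by $O(\alpha m)$. There $|\phi_\tau(i\omega)|=1$, and (10) extends by continuity to the excluded frequencies and to $\infty$. This proves (12).

When $\alpha m^2$ is small, we get $w_\tau^*Jw_\tau\ge w_\tau^*\Pi_\tau w_\tau\ge I$. The identity
$$(y+u)^*(y+u)=(y-u)^*(y-u)+2\,[y;u]^*J[y;u] \tag{13}$$
then gives $\|(y_\tau+u_\tau)^{-1}\|\le1$ on the extended imaginary axis for all $\tau\in[0,t]$. At $\tau=0$ we have $y_0+u_0=2I$. By the argument principle and continuity in $\tau$, $\det(y_t+u_t)$ has no zero in $\mathbb C_+$. The bound on the inverse therefore holds throughout $\mathbb C_+$.

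By Runge's theorem there is a real, proper, stable rational function $\tilde w=[\tilde y;\tilde u]$ within $\alpha$ of $w_t$ on $\mathbb C_+$. Then $\tilde y+\tilde u$ is invertible on $\mathbb C_+$, and $\tilde w$ also satisfies (12) with $\tau=t$. By (13) and the maximum principle, $\Sigma=(\tilde y-\tilde u)(\tilde y+\tilde u)^{-1}$ has norm less than one on $\mathbb C_+$. Hence
$$G=\tilde y\tilde u^{-1}=(I+\Sigma)(I-\Sigma)^{-1}\in\mathcal P.$$
By (4),
$$\rho_G(\omega)<\exp\big(-t\operatorname{Re}h(i\omega+\alpha)\big),\qquad\omega\in\Omega. \tag{14}$$
As $\alpha\to0$, the Poisson integral $\operatorname{Re}h(i\omega+\alpha)$ tends to $k(\omega)$ uniformly on $\Omega$. Since $t>t'$, this completes the proof. ∎

The number $t_*$ can be found by integrating a differential equation of the size of the model.

**Proposition 3.2.** *The matrix $Q=-\Phi_{21}\Phi_{11}^{-1}$ is symmetric and nondecreasing on $[0,t_*)$. It solves*
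$$\dot Q=-\mathsf K_{21}-\mathsf K_{11}^TQ-Q\mathsf K_{11}+Q\mathsf K_{12}Q,\qquad Q(0)=0,$$
*and $t_*$ is the escape time of this solution.*

*Proof.* The matrix $\mathsf K$ is real and Hamiltonian (see the Appendix), so $\Phi$ is symplectic and $Q$ is symmetric. The equation follows from $\dot\Phi=\mathsf K\Phi$. If $\Phi_{11}(t_*)x_0=0$ with $x_0\neq0$, then $\Phi_{21}(t_*)x_0\ne0$, so $Q$ is unbounded near $t_*$.

From $\dot\Phi=\Phi\mathsf K$ and $\Phi_{22}+Q\Phi_{12}=\Phi_{11}^{-T}$ we get $\dot Q=-\Phi_{11}^{-T}\mathsf K_{21}\Phi_{11}^{-1}$. Block elimination shows that the $(2,1)$ block of $(i\omega I-\mathsf N)^{-1}$ is $-F^*R^{-1}F$, where $F=C(i\omega I-A)^{-1}$. Hence $\mathsf K_{21}\le0$ and $\dot Q\ge0$. ∎

**Remark 3.1.** We have $t_*=\infty$ exactly when $H$ is positive real. If it is, then $H(s+\alpha)\in\mathcal P$ tends to $H$ on $i\Omega$ as $\alpha\downarrow0$. Conversely, let $G_j\in\mathcal P$ tend to $H$ on $i\Omega$. A weak-star limit of the analytic contractions $(G_j-I)(G_j+I)^{-1}$ equals $(H-I)(H+I)^{-1}$ on $i\Omega$, and hence everywhere.

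**Remark 3.2.** If $S$ is singular, choose $\omega_*\notin\Omega$ such that $i\omega_*$ is not a pole and $R(\omega_*)$ is invertible, and substitute $s=i\omega_*+1/s'$. The new model satisfies (A), but has complex coefficients and a nonsymmetric band. The proof of Theorem 3.1 applies with conjugate transposes and gives a complex $G$. By (2) the constraints are convex, so in the original variable we may average $G(s)$ with $\overline{G(\bar s)}$ to make it real. Likewise, if $H=H^T$, averaging $G$ with $G^T$ shows that reciprocity does not increase the optimal error.

## 4. RATIONAL APPROXIMANTS

The proof above is an algorithm: compute $t_*$ from (6), form (11) for $t$ slightly below $t_*$, approximate it rationally, and return $\tilde y\tilde u^{-1}$. We now bound the order. As in Newman's approximation of $|x|$ [16], the poles used in the approximation step cluster geometrically, here at the band edges.

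**Theorem 4.1.** *Assume (A), and let $H$ not be positive real. For all small $\eta>0$ there is $G\in\mathcal P$ of order $O(\log^2(1/\eta))$ with $\max_\Omega\rho_G\le e^{\eta}\rho_*(H)$. The implied constant depends on $H$ and $\Omega$.*

*Proof.* Take $k=1$, and let $\ell\geq1$ be the multiplicity of $t_*$ as a zero of $\det\Phi_{11}$. In the preceding construction choose
$$t=t_*-\eta/2,\qquad\beta=\eta^{\ell+1},\qquad\alpha=\eta^{2\ell+2}.$$
For the original band, $\|Y_\tau\|=O(\eta^{-\ell})$ on $[0,t]$, and a perturbation of size $O(\beta)$ preserves this bound. Thus $m=O(\eta^{-\ell})$ and $\alpha m^2=O(\eta^2)$. On $\Omega$ we have $\operatorname{Re}h(i\omega+\alpha)\ge1-\alpha/\beta\ge1-\eta^2$, so (14) gives the required error.

It remains to approximate $W(s)=U_t(s,\phi_t(s))[I;I]$ within $\alpha$ on $\operatorname{Re}s\ge\alpha$. To the left of each component of $i\Omega_\beta$, attach a rectangle of fixed small width whose closure contains no eigenvalue of $\mathsf N$. The function $h$ continues from the right into these rectangles as $h+2$. With this continuation, $W$ is analytic and $O(m)$ off the union $\mathcal C$ of the three other sides of the rectangles. Hence
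$$W(s)=W(\infty)+\int_{\mathcal C}\frac{g(z)\,dz}{s-z},\qquad\|g\|=O(m).$$

Cut $\mathcal C$, symmetrically about the real axis, into $O(\log(1/\alpha))$ segments, each no longer than its distance from $\operatorname{Re}s\ge\alpha$. On a segment with midpoint $z_0$, expand the kernel in powers of $(z-z_0)/(s-z_0)$ and keep $q$ terms. The ratio has modulus at most $1/2$. Each segment therefore contributes an error $O(m2^{-q})$ and at most $pq$ states, and $q=O(\log(1/\eta))$ suffices. Finally, the order of $\tilde y\tilde u^{-1}$ is at most that of $\tilde w$. ∎

### 4.1. Examples

#### 4.1.1. First example

Take $H(s)=(1-s)/(1+s)$, which is active for all $|\omega|>1$. Let $\Omega=[-\omega_c,\omega_c]$ with $\omega_c<1$, and $k=1$. The realization $(A,B,C,D)=(-1,1,2,-1)$ gives
$$\mathsf N=\begin{bmatrix}0&1/2\\-2&0\end{bmatrix},\qquad\mathsf K=\vartheta\mathsf N,\qquad\vartheta=\frac1\pi\log\frac{1+\omega_c}{1-\omega_c}.$$
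So $\Phi_{11}=\cos\vartheta t$ and $\rho_*=e^{-\pi/(2\vartheta)}$. For $\omega_c=1/2$ we find $\rho_*=e^{-\pi^2/(2\log3)}\approx0.0112$, and (3) gives $0.013<d(H)<0.023$. Over the whole axis, every passive approximant has error at least $1$.

#### 4.1.2. Second example

As a check, take $H(s)=1-1/s$ and $0\notin\Omega$. Now $\rho_G$ is the reflection between $G$ and the series RC load $1+1/s$. The matrix $\mathsf N$ is nilpotent, and $\Phi_{11}=1-\frac t{2\pi}\int_\Omega k\,\omega^{-2}d\omega$. The condition $t<t_*$ becomes
$$\int_{\Omega\cap(0,\infty)}t\,k(\omega)\,\omega^{-2}d\omega<\pi,$$
which is the Bode–Fano limit for this load [9].

## 5. SMALL VIOLATIONS

We now study models near a generic boundary point of the passive set, with $k=1$. Let $H_0\in\mathcal P$ have order $n$, and assume

**(B)** $R_0(\omega)=H_0(i\omega)+H_0(i\omega)^*$ is positive definite on the extended real line, except at two finite frequencies $\pm\omega_0\notin\Omega$, $\omega_0>0$, where $\det R_0$ has zeros of order exactly two.

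Let $H$ be non-passive, with a realization tending to a minimal realization of $H_0$. Near $\omega_0$ the smallest eigenvalue of $R$ is simple, and its second derivative tends to a positive limit at $\omega_0$. Hence $H$ violates passivity on exactly two intervals $\pm(a,b)$. The depth $\nu=-\min_\omega\lambda_{\min}(R(\omega))$ is asymptotic to a constant times $(b-a)^2$, and $\lambda_{\min}(R)\le-c\nu$ on the middle half of $(a,b)$.

In this section constants may depend on $H_0$ and $\Omega$, and $\asymp$ means that a ratio stays between two positive constants. In the proofs we consider an arbitrary sequence $H\to H_0$ and pass to subsequences freely.

**Theorem 5.1.** *Under (B), put*
$$\theta=\frac1{2\pi}\int_a^b\int_\Omega\frac{d\omega'\,d\omega}{(\omega-\omega')^2}.$$
*Then $t_*=\pi/\theta+O(1)$ as $H\to H_0$. Consequently*
$$d(H)\asymp\rho_*(H)\asymp e^{-\pi/\theta}=\exp\big(-(c+o(1))/\sqrt\nu\big)$$
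*for a constant $c>0$.*

*Proof.* Let $\mathsf N^0$ be the Hamiltonian matrix of $H_0$. By (5), it has $n-2$ eigenvalues in each open halfplane, and double eigenvalues at $\pm i\omega_0$. Each of the latter forms one Jordan block, because its eigenvectors correspond to the one-dimensional kernel of $R_0(\pm\omega_0)$. Decompose
$$\mathbb C^{2n}=\mathcal E_+\oplus\mathcal E_-\oplus\mathcal E_1\oplus\mathcal E_2$$
into the corresponding spectral subspaces of $\mathsf N$, which converge as $H\to H_0$. Since $\operatorname{Re}h(s)$ has the sign of $\operatorname{Re}s$, we can label the first two so that $e^{\mp t\mathsf K}$ decays on $\mathcal E_\pm$ at a uniform exponential rate.

On $\mathcal E_1$ the eigenvalues of $\mathsf N$ are $ia$ and $ib$, and $h(ib)-h(ia)=2i\theta$. The space $\mathcal E_2$ is the conjugate of $\mathcal E_1$. So on $\mathcal E_j$ we have $\mathsf K=i\psi_jI+\mathsf n_j$, with $\psi_j$ real and $\mathsf n_j^2=-\theta^2I$. Since $h'(\pm i\omega_0)\ne0$, $\mathsf n_j$ tends to a nonzero nilpotent. Choose convergent $g_j\in\mathcal E_j$ such that $e_j=\mathsf n_jg_j$ tends to an eigenvector of $\mathsf N^0$. With $\sigma(t)=\theta^{-1}\sin\theta t$,
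$$e^{t\mathsf K}g_j=e^{i\psi_jt}(\cos\theta t\;g_j+\sigma e_j),\qquad e^{t\mathsf K}e_j=e^{i\psi_jt}(\cos\theta t\;e_j-\theta^2\sigma g_j). \tag{15}$$

Put $\mathcal L_\pm=\mathcal E_\pm\oplus\operatorname{span}(e_1,e_2)$. Their limits $\mathcal L^0_\pm$ are $n$-dimensional and $\mathsf N^0$-invariant. The form $\zeta^*\mathsf J\zeta'$, with $\mathsf J$ as in the Appendix, vanishes on each of them. Indeed, root spaces for $\lambda,\lambda'$ are orthogonal for this form unless $\lambda'=-\bar\lambda$, and an eigenvector for $\pm i\omega_0$ is orthogonal to the range of $\mathsf N^0\mp i\omega_0I$, to which it belongs.

Neither limit contains a nonzero vector $\zeta=[x;0]$. For such a vector we would have, with the matrices of $H_0$,
$$0=\zeta^*\mathsf J\mathsf N^0\zeta=x^*C^TS^{-1}Cx.$$
As $S>0$, this gives $Cx=0$ and $\mathsf N^0\zeta=[Ax;0]$, and iteration contradicts observability. Controllability excludes nonzero vectors $[0;\xi]$ in the same way. In particular, $\mathcal L^0_+$ is the graph of a matrix $-Q_0$.

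Let $\mathcal L(t)=e^{t\mathsf K}\{[x;0]:x\in\mathbb C^n\}$, which is the graph of $-Q(t)$ for $t<t_*$. By the transversality just proved,
$$\mathcal L(0)=\{v+Wv:\ v\in\mathcal E_+\oplus\operatorname{span}(g_1,g_2)\},$$
where $W$ is a uniformly bounded linear map into $\mathcal L_-$. By (15), $e^{t\mathsf K}$ is uniformly bounded on $\mathcal L_-$ for $t\geq0$. We deduce, for $t\ge0$ varying with $H$, that
$$|\sigma(t)|\to\infty\quad\Longrightarrow\quad\mathcal L(t)\to\mathcal L_+^0. \tag{16}$$
Indeed, $t\ge|\sigma|\to\infty$. For unit $v\in\mathcal E_+$, the space $\mathcal L(t)$ contains $v+e^{t\mathsf K}We^{-t\mathsf K}v=v+o(1)$. It also contains $\sigma^{-1}e^{-i\psi_jt}e^{t\mathsf K}(g_j+Wg_j)=e_j+o(1)$.

The escape time of $H_0$ is infinite, so $t_*\to\infty$ by continuity. Suppose $t_*-\pi/\theta\to-\infty$. Then
$$\sigma(t_*)\ge\tfrac2\pi\min(t_*,\pi/\theta-t_*)\to\infty.$$
But $\mathcal L(t_*)$ contains a unit vector $[0;\xi]$, which contradicts (16).

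Suppose instead that $t_*-\pi/\theta\to+\infty$. Choose $r\to\infty$ with $r<t_*-\pi/\theta$ and $r\le\pi/(2\theta)$. By (16), $Q(\pi/\theta\pm r)\to Q_0$. Since $Q$ is monotone, $Q(\pi/\theta)\to Q_0$ as well, so $\mathcal L(\pi/\theta)\to\mathcal L^0_+$. However, $\sigma(\pi/\theta)=0$. By (15), $\mathcal L(\pi/\theta)$ then contains a bounded vector in $g_1+\mathcal L_-$. Its $g_1$-coordinate is one, so it has no limit point in $\mathcal L_+^0$. This is again a contradiction.

Hence $t_*-\pi/\theta$ is bounded. The rest follows from Theorem 3.1, from (3), and from $\theta\sim\frac{b-a}{2\pi}\int_\Omega(\omega-\omega_0)^{-2}d\omega$. ∎

The next theorem shows what is lost by limiting the order, or by correcting the dissipation only upwards.

**Theorem 5.2.** *Assume (B), and let $H\to H_0$ as above.*

*(i) For each fixed integer $q\ge0$, the infimum of $\max_\Omega\|G-H\|$ over $G\in\mathcal P$ of order at most $n+2q$ is $\asymp\nu^{1+q/2}$, with constants depending on $q$.*

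*(ii) If $G\in\mathcal P$ and $G-H\in\mathcal P$, then $\max_\Omega\|G-H\|\ge c\,\nu^{3/2}$, whatever the order of $G$.*

*Proof.* For the upper bound in (i), take $G=H+\Delta$, with $\Delta=\nu I/2$ if $q=0$. For $q\ge1$, let $v$ be a unit vector in $\ker R_0(\omega_0)$. Choose $c_1$ such that $R(\omega)\ge4\nu I$ whenever $||\omega|-a|\ge c_1\sqrt\nu$. Then choose $c_2>0$ such that $\operatorname{Re}(1+ix/c_2)^{-q}\ge3/4$ for $|x|\le c_1$. Put
$$\Delta_1(s)=\nu\Big(1+\frac{s-ia}{c_2\sqrt\nu}\Big)^{-q}vv^*,\qquad\Delta(s)=\Delta_1(s)+\overline{\Delta_1(\bar s)}.$$
This correction is real and stable, has order $2q$, and is $O(\nu^{1+q/2})$ on $i\Omega$.

Since $\|\Delta+\Delta^*\|\le4\nu$, passivity need only be checked for $|\omega-a|\le c_1\sqrt\nu$. There $\Delta+\Delta^*\ge\frac32\nu vv^*-o(\nu)I$. Also $R\ge-\nu uu^*+c(I-uu^*)$, where the lowest unit eigenvector $u$ of $R$ satisfies $uu^*=vv^*+o(1)$. The sum is positive definite for small $\nu$.

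For the lower bound in (i), suppose that $G$ has order at most $n+2q$ and in-band error $\epsilon=o(\nu^{1+q/2})$. Normalize its pole polynomial $\chi_G$ to have a real unit coefficient vector. Along a subsequence, $\chi_G\to\chi\ne0$.

Recall that the pole polynomial is the least common denominator of all minors. The product of $\chi_G$ with any minor of $G$ is a polynomial of degree at most $n+2q$. Passing to the limit on $i\Omega$, we see that the pole polynomial of $H_0$ divides $\chi$. Since $\chi$ is real, it vanishes at $i\omega_0$ to order at most $q$.

So $\chi_G$ has at most $q$ zeros in a fixed neighbourhood of $i\omega_0$. There is therefore a point $\omega$ in the middle half of $(a,b)$ with $|\chi_G(i\omega)|\ge c\nu^{q/2}$. The matrix $\chi_G(s)\det(sI-A)(G-H)$ is a polynomial of bounded degree. It is $O(\epsilon)$ on $i\Omega$, and hence on compact sets. Thus
$$\|G(i\omega)-H(i\omega)\|=O(\epsilon\nu^{-q/2})=o(\nu).$$
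This is incompatible with $\lambda_{\min}(R(\omega))\le-c\nu$ and the passivity of $G$.

For (ii), let $\epsilon$ be the in-band error and $f=\operatorname{tr}(G-H)$. Then $\operatorname{Re}f\ge0$ on the axis, and $\operatorname{Re}f\ge c\nu$ on the middle half of $(a,b)$. Poisson's formula gives $f(1)\ge c\nu^{3/2}$. On the other hand, $p\epsilon/(p\epsilon+f)$ has nonnegative real part on the axis, and real part at least $1/2$ on $i\Omega$. Its value at $s=1$ is thus bounded below, so $f(1)=O(\epsilon)$. ∎

Part (ii) applies to all three algorithms of [1], since they produce $G+G^*\ge R$.

### 5.1. Example

Take $\Omega=[-1/2,1/2]$ and
$$H(s)=\frac{s^2-\epsilon s+1}{s^2+s+1},\qquad\epsilon\downarrow0.$$
Here $\nu=2\epsilon$, $ab=1$, $b-a=\sqrt\epsilon$, and $\theta=\frac1{2\pi}\log\frac{3+2\sqrt\epsilon}{3-2\sqrt\epsilon}$. The best in-band errors at orders $2$, $4$ and $6$ are $\asymp\epsilon$, $\epsilon^{3/2}$ and $\epsilon^2$. With unrestricted order,
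$$d(H)\asymp\exp\Big(-\frac{3\pi^2}{2\sqrt\epsilon}\Big).$$

## 6. SPECTRAL NORM NEARNESS

We now drop (A). Let $H$ be Hurwitz stable, and let the band be low-pass, scaled to $\Omega=[-1,1]$. The function $\tilde R(x)=R((x+1/x)/2)$ is continuous on $[-1,1]$. Define the block Hankel matrix
$$\Gamma=[\Gamma_{j+l}]_{j,l\ge0},\qquad\Gamma_j=\frac1{2\pi}\int_{-1}^1x^j\tilde R(x)\,dx.$$
Identify $\ell^2$ with the Hardy space of the unit disc. Then $\langle\Gamma g,g\rangle=\frac1{2\pi}\int_{-1}^1g^*\tilde Rg\,dx$, and this form is bounded by the Fejér–Riesz inequality. Put
$$\gamma=\min\{r\ge0:\Gamma+rI\ge0\}.$$
This is the distance from $\Gamma$ to the positive semidefinite operators [17]. In [1] that nearness problem is solved separately at each frequency; here it is solved once. We use the duality method of Nehari [18] and Sarason [19], with the following symmetric factorization. Write $f^\#(z)=f(\bar z)^*$.

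**Proposition 6.1.** *Let the matrix function $F$ be analytic near the closed unit disc, positive definite on $[-1,1]$, and invertible on the circle. Then $F=f^\#f$, where $f$ is bounded and analytic in the disc and $\operatorname{tr}f^*f=\|F\|_1$ on the circle.*

*Proof.* We have $F^\#=F$. Suppose $F(z_0)v=0$ with $|z_0|<1$ and $\|v\|=1$. Then $z_0$ is not real and $v^*F(\bar z_0)=0$. Put
$$E(z)=I+\Big(\frac{z-z_0}{1-\bar z_0z}-1\Big)vv^*,$$
which is unitary on the circle. The function $(E^\#)^{-1}FE^{-1}$ satisfies the same hypotheses and has the same trace norm on the circle, and its determinant has two fewer zeros. By induction we may assume that $F$ is invertible on the closed disc.

By the matrix spectral factorization theorem, there is $f$ with $f^{\pm1}$ bounded and analytic and $f^*f=(F^*F)^{1/2}$ on the circle. Then $f^\#(f^\#)^*=(FF^*)^{1/2}$, so $\Theta=(f^\#)^{-1}Ff^{-1}$ is unitary on the circle. As $\Theta^{\pm1}$ are bounded and analytic, $\Theta$ is constant. Since $\Theta(0)>0$, we get $\Theta=I$. ∎

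**Theorem 6.1.** *Let $H$ be Hurwitz stable, $\Omega=[-1,1]$ and $\gamma_1=\max(\gamma,-\delta_-/2)$. Then*
$$\gamma_1\le d(H)\le\gamma_1+\max(0,\gamma_1-\delta_-/2)\le3\gamma_1.$$
*In particular, $d(H)=\gamma$ whenever $\delta_-\ge2\gamma$.*

*Proof.* The substitution $s=i(z+1/z)/2$ maps the closed upper half disc onto $\mathbb C_+$. The semicircle corresponds to the band, and the diameter to the remaining frequencies. Let $\mathcal A$ be the space of functions analytic in the half disc and continuous on its closure.

Let $G\in\mathcal P$ have in-band error $\epsilon$, and put $\Delta=G-H$. Clearly $\epsilon\ge-\delta_-/2$. For a vector polynomial $g$, Cauchy's theorem applied to $g^\#\Delta g$ gives
$$\Big|\int_{-1}^1g^*\Delta g\,dx\Big|\le\epsilon\int_0^\pi\|g(e^{-i\vartheta})\|\,\|g(e^{i\vartheta})\|\,d\vartheta\le\pi\epsilon\|g\|_{\ell^2}^2.$$
Since $\tilde R+\Delta+\Delta^*\ge0$ on the diameter, $\Gamma+\epsilon I\ge0$. This proves the lower bound.

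Now let $\epsilon>\gamma_1$. We claim that some $\Delta\in\mathcal A$ satisfies
$$\|\Delta\|<\epsilon\ \text{ on the semicircle},\qquad\tilde R+\Delta+\Delta^*>0\ \text{ on }[-1,1]. \tag{17}$$
By symmetrization and uniform approximation, $\Delta$ can then be taken real, proper, stable and rational in $s$. The function $H+\Delta+\max(0,\epsilon-\delta_-/2)I$ belongs to $\mathcal P$, and the upper bound follows.

Suppose that (17) has no solution. Consider pairs $(E_1,E_2)$ of continuous matrix functions on the semicircle and the diameter, with $E_2$ Hermitian. The subspace of pairs $(\Delta,(\Delta+\Delta^*)/2)$ misses the open convex set $\{\|E_1\|<\epsilon,\ E_2+\tilde R/2>0\}$. The Hahn–Banach theorem gives matrix measures $\mu$ on the semicircle and $\kappa\ge0$ on $[-1,1]$, not both zero, such that
$$\int g\,d\kappa=-\int g\,d\mu\quad\text{for all scalar }g\in\mathcal A,\qquad\frac12\int\operatorname{tr}(\tilde R\,d\kappa)\le-\epsilon\|\mu\|. \tag{18}$$
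Here $\|\mu\|$ is the total variation in the trace norm. Taking $g=1$ shows that $\mu\ne0$. We obtain a contradiction by deriving from the first relation in (18) that
$$\frac12\int\operatorname{tr}(\tilde R\,d\kappa)\ge-\gamma_1\|\mu\|. \tag{19}$$

The functions $((1\pm z)/2)^j$, $j\to\infty$, show that $\kappa(\{\pm1\})=-\mu(\{\pm1\})$. These atoms satisfy (19) by themselves, since $\tilde R(\pm1)\ge-2\gamma_1I$. We may therefore remove them.

Define a measure $\lambda$ on the circle and a function $F$ in the disc by
$$\int g\,d\lambda=\int g(z)\,d\mu(z)-\int g(\bar z)\,d\mu(z)^*,\qquad F(\zeta)=\frac1{2\pi i}\int\frac{d\lambda(z)}{z-\zeta}.$$
By (18), the moments $\int z^jd\mu$ are Hermitian, so $\lambda$ annihilates polynomials. Hence $F$ is the Poisson integral of $d\lambda/(2\pi iz)$, and
$$\int_0^{2\pi}\|F(re^{i\vartheta})\|_1\,d\vartheta\le2\|\mu\|,\qquad r<1.$$
Next use (18) with $g(z)=1/(z-\zeta)$ and $\operatorname{Im}\zeta<0$. Stieltjes inversion gives $d\kappa=F(x)\,dx$. So $F$ is positive semidefinite and integrable on $(-1,1)$.

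Fix $\eta>0$. For all but countably many $r<1$, Proposition 6.1 applies to $F(rz)+\eta I$. Applying $\Gamma\ge-\gamma I$ to the columns of $f^\#$, we obtain
$$\int_{-1}^1\operatorname{tr}\big[\tilde R(x)(F(rx)+\eta I)\big]dx\ge-\gamma\,(2\|\mu\|+2\pi p\eta).$$
Letting $r\to1$ and then $\eta\to0$ proves (19). ∎

## 7. CONCLUSION

For a rational multiport model that is strictly dissipative on a band, the least mismatch of a passive approximant is determined by the escape time of one Riccati equation, and explicit approximants reach it at a root-exponential rate. A small generic out-of-band violation costs exponentially little in-band accuracy, but only if the order may grow and the correction is not itself passive. For stable models on a low-pass band, the spectral norm distance is determined within a factor three, and exactly when $\delta_-\ge2\gamma$. We have not found the exact spectral norm distance in the remaining cases, nor the exact optimum at a prescribed order.

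## 8. APPENDIX

We prove Proposition 3.1. Write $\Lambda=(sI-\mathsf N)^{-1}$, $\Phi=\Phi(t)$ and $Y=Y_t$.

Given $[y;u]$, put $u_2=-Z^{-1}(y-Hu)$ and $u_1=u-u_2$. Then $y=H(s)u_1-H(-s)^Tu_2$. Introduce the states $x=(sI-A)^{-1}Bu_1$ and $\xi=(sI+A^T)^{-1}C^Tu_2$. We obtain
$$Su_2=Cx+B^T\xi+Du-y,\qquad P\,[y;u]=[B^T\xi-D^Tu_2;\ u_2].$$
Eliminating $u_1$ and $u_2$ gives $[x;\xi]=\Lambda\mathsf B\,[y;u]$ and
$$P=-J\mathsf D-V\mathsf B. \tag{20}$$
Block multiplication shows that $\mathsf DJ\mathsf C=-\mathsf C\mathsf E$ and $\mathsf BJ\mathsf C=\mathsf E\mathsf N-\mathsf N\mathsf E$. The second identity is equivalent to
$$\Lambda\mathsf BJ\mathsf C\Lambda=\mathsf E\Lambda-\Lambda\mathsf E. \tag{21}$$
Hence $PV=J\mathsf C\mathsf E\Lambda-J\mathsf C(\mathsf E\Lambda-\Lambda\mathsf E)=V\mathsf E$.

Now put $L=(\Phi-I)Y$ and $\Xi=I+VL\mathsf B$. By the definition of $Y$,
$$I-\mathsf EL=Y,\qquad I+(I-\mathsf E)L=\Phi Y. \tag{22}$$
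Together with (20) and $PV=V\mathsf E$, this gives $U_t(s,\varphi)=(I+(\varphi-1)P)\,\Xi$. On the imaginary axis, $P^*J=JP$ and $P^2=P$. By (8), therefore, $U_t^*\Pi U_t=\Xi^*J\Xi$.

It remains to show that $\Xi^*J\Xi=J$. Let
$$\mathsf J=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},\qquad X^\dagger=\mathsf J^{-1}X^*\mathsf J.$$
Then $\mathsf N^\dagger=-\mathsf N$ and $\mathsf E^\dagger=I-\mathsf E$. On the axis $\Lambda^\dagger=-\Lambda$, so $\mathsf K^\dagger=-\mathsf K$ and $\Phi^\dagger=\Phi^{-1}$. From $\mathsf C^*=\mathsf J\mathsf B$ we get $(\mathsf CX\mathsf B)^*=-\mathsf CX^\dagger\mathsf B$. Using (21) and then (22),
$$\begin{aligned}\Xi^*J\Xi-J&=\mathsf C\big[(I+L^\dagger\mathsf E)\Lambda L+L^\dagger\Lambda(I-\mathsf EL)\big]\mathsf B\\&=\mathsf CY^\dagger\big[\Phi^{-1}\Lambda(\Phi-I)+(\Phi^{-1}-I)\Lambda\big]Y\mathsf B.\end{aligned}$$
The last bracket vanishes because $\Phi$ commutes with $\Lambda$. ∎
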